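# The Heterogeneity Floor of Federated Koopman Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study federated identification of nonlinear systems through a learned Koopman lifting. Clients share a finite dictionary of observables, and each fits its own linear model on it. A single conservative system has dictionaries with arbitrarily small closure error. We determine what remains possible when the clients are only $\epsilon$-close to a nominal system. For every volume-preserving system on the $n$-torus, $n\ge2$, we exhibit $n^2+n+1$ clients on which personalized models of any dimension gain at most a constant factor over one model serving all $\epsilon$-close systems. The resulting error floor is $O(\epsilon)$ exactly when the outputs can be approximated by Koopman eigenfunctions with square-integrable gradients. It is of order $\sqrt\epsilon$ for the pendulum and for every integrable system with twist. For smooth systems it is of order $1/\log(1/\epsilon)$ exactly when the entropy is positive, and in dimension two the sharp constant is $\pi/2$ times the largest Lyapunov exponent. Two analytic clients already produce each of the two slow rates.

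## I. Introduction

A nonlinear dynamical system acts linearly on functions of its state. Koopman methods exploit this by seeking a finite feature map $\phi$, called a dictionary, and a matrix $\theta$ with $\phi(x_{t+1})\approx\theta\phi(x_t)$ [3], [4]. The error in this relation, the closure error, limits how long the linear model can be trusted.

In federated identification, $M$ similar systems learn together. For a known feature map, Tupe, Hartman, Varshney and Prakash [1] state an error bound of the form
$$\tilde O(1/\sqrt M)+O(\epsilon),$$
where $\epsilon$ measures heterogeneity. This differs from the linear case [2] only in its constants. They propose two next steps: learning $\phi$ collaboratively, and learning finitely many Koopman eigenfunctions.

Both steps depend on a prior question: how accurate can a dictionary be if several different systems must share it? For one conservative system, enlarging the dictionary drives the closure error to zero. One might expect the same for a fleet, especially if each client keeps its own matrix. We show that this fails, and we compute the floor.

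This paper makes the following contributions.

- **Limits of personalization.** For every conservative nominal system, a fixed number of clients with personalized matrices is as hard, up to a constant, as all $\epsilon$-close systems with one matrix. The size and regularity of the dictionary are unrestricted (Theorem 1).
- **Sharp rates.** We characterize the systems whose floor is linear in $\epsilon$ and those whose floor is logarithmic. We also prove a square-root law for integrable systems (Theorem 2).
- **An exact formula.** For every $C^2$ area-preserving diffeomorphism of the two-torus, the sharp coefficient of $1/\log(1/\epsilon)$ is $\pi\Lambda/2$, where $\Lambda$ is the largest Lyapunov exponent. Neither ergodicity nor uniform hyperbolicity is assumed (Theorem 3).
- **Consequences for learning.** Statistical error passes through the same law, so the worst-case gain from $M$ clients drops from $\sqrt M$ to $M^{1/4}$ near the pendulum (Corollary 1). The slow rates occur for two clients that differ in one coefficient of an analytic model (Theorem 4).

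Our setting is conservative dynamics, such as the unforced pendulum. It lies outside the input-to-state stability assumption of [1]. The results concern the extension proposed there and do not contradict its theorem.

## II. Related Works

### A. System Identification

Extended dynamic mode decomposition fits $\theta$ by least squares on a chosen dictionary [4]. Its worst-case relative error is the invariance proximity of Haseli and Cortés [5], which is the criterion we use. Hauser and Hölz [6] use entropy to bound from below the dimension needed to predict one system. Their bounds can be met by enlarging the dictionary, whereas ours hold in every dimension. Colbrook, Mezić and Stepanenko [7] use adversarial perturbations to prove impossibility results for learning Koopman spectra.

### B. Federated Learning

Federated averaging trains one model for all clients [8]. A standard remedy for heterogeneity is to share a representation and personalize a linear head [9]. Theorem 1 limits this remedy when the representation is also the quantity being predicted.

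### C. Federated System Identification

Finite-sample bounds for known features appear in [1], [2]. Chen and Chen [10] learn a Koopman model from clients that observe the same system. Nguyen et al. [11] share a Koopman subspace and keep the reduced operators local, which is the architecture analyzed here. Krishnan and Deka [12] identify a projection floor for a dictionary shared across a family of closed-loop systems, at a fixed lifting dimension. We know of no earlier work that determines the floor over all dimensions.

Several ideas in our proofs are classical. Expansion by shears of the torus is due to Margulis [13]. Testing an almost invariant subspace with its normalized trace comes from the theory of amenable representations [14]. Our dictionaries use Berg's gradual exchange [15] and smooth spectral windows, as in Hastings [16]. The entropy count in Appendix F follows [6].

## III. Federated Koopman Identification

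We first define the floor, then give its rate of decay, and finally describe a procedure that attains it. All proofs are in the Appendix.

### A. Preliminaries

The state space is $\mathbb T^n=(\mathbb R/2\pi\mathbb Z)^n$, $n\ge2$, with normalized volume. We write $\|\cdot\|$ for the norm of complex $L^2$ and for operator norms. A *system* is an invertible volume-preserving map $f$. Its Koopman operator $U_fv=v\circ f$ is unitary. We fix a nominal system $f$ and write $U=U_f$.

- **Assumption 1:** Client $i\in[M]$ follows $x_{t+1}=f^{(i)}(x_t)$ for a system $f^{(i)}$.
- **Assumption 2:** Each $f^{(i)}$ belongs to the set $\mathcal F_\epsilon$ of systems $f'$ with $\sup_x\operatorname{dist}(f'(x),f(x))\le\epsilon$, where $0<\epsilon\le1$.

For bounded features, the parameter heterogeneity bound of [1] implies a distance bound of this kind.

**Definition 1 (Dictionary).** A *task* is a finite set $G\subset L^2$ of unit-norm outputs and a tolerance $\delta\in(0,1)$. The *state task* has $G=\{e^{ix_1},\dots,e^{ix_n}\}$. A *dictionary* is a finite orthonormal list $\phi=(\phi_1,\dots,\phi_d)^\top$ in $L^2$. We write $S$ for its span and $P$ for the orthogonal projection onto $S$. It is *admissible* if $\operatorname{dist}(g,S)\le\delta$ for all $g\in G$.

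**Definition 2 (Closure error and floors).** The closure error of $(\phi,\theta)$ on a system $f'$ is
$$e(\phi,\theta;f')=\sup_{\|c\|_2=1}\big\|c^\top(\phi\circ f'-\theta\phi)\big\|.$$
The least-squares matrix minimizes it, with value $\rho(S,f')=\|(I-P)U_{f'}P\|$. With infima taken over admissible dictionaries of all sizes, the *personalized floor* and the *shared floor* are
$$\mathcal E_{\rm per}(\epsilon)=\sup_{f^{(1)},\dots,f^{(M)}\in\mathcal F_\epsilon}\ \inf_\phi\ \max_i\ \rho(S,f^{(i)}),\qquad 
\mathcal E(\epsilon)=\inf_{\phi,\theta}\ \sup_{f'\in\mathcal F_\epsilon}e(\phi,\theta;f').$$

In the first problem, the designer knows every client exactly and uses $M$ matrices. In the second, one matrix must serve all possible clients. For $M=1$ the personalized floor is zero: cut the spectrum into short arcs and span the corresponding spectral components of the outputs. From now on, $M\ge M_0:=n^2+n+1$.

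**Definition 3 (Integrable system).** We call $f$ *integrable* if disjoint invariant open sets cover almost all of $\mathbb T^n$ and each has smooth volume-preserving coordinates $(\vartheta,I)\in\mathbb T^p\times D$ in which
$$f(\vartheta,I)=(\vartheta+\omega(I),I).$$
Here $D\subset\mathbb R^{n-p}$ is open and connected, and $\omega$ is smooth. The system has *twist* if $\omega$ is nonconstant on at least one of these sets.

For a diffeomorphism, let $\lambda(x)$ be the largest absolute Lyapunov exponent at $x$, and let $\Lambda=\operatorname{ess\,sup}\lambda$. If $f$ is $C^2$, Pesin's entropy formula [17] shows that $\Lambda>0$ exactly when $f$ has positive entropy with respect to volume.

### B. Convergence Rate

The first observation is that a dictionary that suits two clients also suits their compositions and inverses.

**Lemma 1.** For a unitary $W$, put $\rho(W)=\|(I-P)WP\|$. Put $\tau(Y)=\operatorname{tr}(PY)/d$. Then $\rho(W)=\|[W,P]\|=\rho(W^*)$ and $\rho(WW')\le\rho(W)+\rho(W')$. Moreover,
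$$\operatorname{dist}(Wu,S)\le\operatorname{dist}(u,S)+\rho(W)\|u\|,\qquad |\tau(W^*YW)-\tau(Y)|\le2\rho(W)\|Y\|.$$

Let $B_\epsilon$ be the Fourier multiplier $\min(1,\epsilon|\xi|)$, which measures roughness at scale $\epsilon$. The next proposition says that a few clients force every function in a good dictionary to be smooth at that scale.

**Proposition 1.** There is a *test fleet* of $M_0$ systems in $\mathcal F_\epsilon$, containing $f$, with the following property. If $\rho(S,f^{(i)})\le r$ for every member, then $\|B_\epsilon P\|\le Cr$. The constant $C$ depends only on $n$.

Conversely, smooth functions cannot tell the clients apart.

**Proposition 2.** For all $f'\in\mathcal F_\epsilon$ and $v\in L^2$, we have $\|(U_{f'}-U)v\|\le(e^n+1)\|B_\epsilon v\|$.

Together, the propositions reduce the federated problem to a problem about the nominal system.

**Theorem 1 (Personalization does not remove the floor).** For every system $f$, every task and every $\epsilon\in(0,1]$,
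$$\mathcal E_{\rm per}(\epsilon)\le\mathcal E(\epsilon)\le C\inf_{S\text{ admissible}}\big(\rho(S,f)+\|B_\epsilon P\|\big)\le C'\mathcal E_{\rm per}(\epsilon),$$
where $C$ and $C'$ depend only on $n$. More precisely, a dictionary with personalized error $r$ on the test fleet has error at most $C'r$ on all of $\mathcal F_\epsilon$ with the single least-squares matrix of $f$.

The following rates therefore hold for both floors. Limits are taken as $\epsilon\to0$, and constants may depend on $f$ and the task.

**Theorem 2 (Three regimes).**

(a) Let $\mathcal H$ be the closed span of the eigenfunctions of $U$ that lie in the Sobolev space $H^1$, and let $\delta_*=\max_{g\in G}\operatorname{dist}(g,\mathcal H)$. If $\delta>\delta_*$, then $\mathcal E(\epsilon)=O(\epsilon)$. If $\delta<\delta_*$, then $\mathcal E(\epsilon)/\epsilon\to\infty$. For the state task, $\mathcal E(\epsilon)\ge c\epsilon$ always holds.

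(b) If $f$ is integrable, then $\mathcal E(\epsilon)=O(\sqrt\epsilon)$ for every task. If it has twist, then $\mathcal E(\epsilon)\asymp\sqrt\epsilon$ for the state task with any sufficiently small $\delta$.

(c) If $f$ is a $C^2$ diffeomorphism, then $\mathcal E(\epsilon)=O(1/\log(1/\epsilon))$ for every task. If its entropy is zero, $O$ improves to $o$. If its entropy is positive, then $\mathcal E(\epsilon)\asymp1/\log(1/\epsilon)$ for the state task with any sufficiently small $\delta$.

In dimension two we obtain the constant, and personalization does not change it.

**Theorem 3 (Lyapunov formula).** For every $C^2$ area-preserving diffeomorphism $f$ of $\mathbb T^2$,
$$\sup_{G,\delta}\ \liminf_{\epsilon\to0}\ \mathcal E(\epsilon)\log\frac1\epsilon\;=\;\sup_{G,\delta}\ \limsup_{\epsilon\to0}\ \mathcal E(\epsilon)\log\frac1\epsilon\;=\;\frac\pi2\Lambda .$$
If $f$ is mixing, the lower limit for the state task is at least $\Lambda\arccos\delta$, so that task attains the supremum as $\delta\to0$. The same statements hold for $\mathcal E_{\rm per}$.

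**Remark 1.** The three rates are the reciprocals of the times $\epsilon^{-1}$, $\epsilon^{-1/2}$ and $\Lambda^{-1}\log(1/\epsilon)$ over which nearby clients drift apart. Such a limit is natural when the clients use the same matrix. Theorem 1 shows that it persists when each matrix is free to describe its own client's drift.

**Remark 2.** Small dictionaries attain these rates. Our constructions use $O(1)$ functions in (a), $O(\epsilon^{-1/2})$ in (b) when there is one action variable, and $O(\log(1/\epsilon))$ in (c).

### C. Identify, Then Lift

Theorem 1 suggests a two-stage procedure. We state it for the state task and make no claim about the computational cost of Step 2.

> **Algorithm 1**
> 1. The clients run a federated identification method. The server obtains a system $\hat f$ and a radius $\eta\le1$.
> 2. The server selects an admissible $S$ that minimizes $\rho(S,\hat f)+\|B_\eta P\|$ within a factor of two.
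> 3. The server broadcasts a dictionary spanning $S$ and the least-squares matrix of $\hat f$.

**Corollary 1.** The constant $C$ below depends only on $n$.

(i) If $\hat f$ and all clients lie in $\mathcal F_\eta$, then Algorithm 1 has error at most $C\mathcal E(\eta)$ on every client.

(ii) Suppose the data are $N_{\rm tot}$ transitions $x_{t+1}=f^{(i)}(x_t)+w_t$ modulo $2\pi$, with independent $w_t\sim\mathcal N(0,\sigma^2I)$ and a fixed law for the initial states. Let $\eta=\sigma/(M_0\sqrt{N_{\rm tot}})\le1$. For every algorithm that returns an admissible dictionary, there is a fleet of identical clients in $\mathcal F_\eta$ on which its error is at least $\mathcal E(\eta)/C$ with probability at least $1/(2M_0)$.

Thus a first stage with accuracy of order $\epsilon+N_{\rm tot}^{-1/2}$, the form stated in [1], yields a lifted error of order $\mathcal E(\epsilon+N_{\rm tot}^{-1/2})$. By Theorem 1 and part (ii), neither term can be removed in the worst case.

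## IV. Examples

### A. Pendulum

Consider the sampled flow of the frictionless pendulum. To place it on a torus, rescale the velocity and continue the kinetic energy periodically outside the operating range, with finitely many critical points. Off finitely many energy levels, the flow has action-angle coordinates. It has twist because the period depends on the amplitude. By Theorem 2(b) its floor is of order $\sqrt\epsilon$, and the statistical term in Corollary 1 is of order $N_{\rm tot}^{-1/4}$.

### B. Two Analytic Clients

The test fleet is obtained by composing $f$ with discontinuous piecewise affine maps. The slow rates also occur without discontinuities. Consider the recursion $y_{t+1}=\kappa y_t-y_{t-1}+\gamma\sin y_t$, that is,
$$f_\gamma(x_1,x_2)=(\kappa x_1-x_2+\gamma\sin x_1,\ x_1),\qquad\kappa\in\{2,3\}.$$
This is a linearly parameterized model with analytic features.

**Theorem 4.** For the state task with $\delta\le1/4$,
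$$\inf_{S\text{ admissible}}\max\{\rho(S,f_0),\rho(S,f_\epsilon)\}\asymp\begin{cases}\sqrt\epsilon,&\kappa=2,\\ 1/\log(1/\epsilon),&\kappa=3.\end{cases}$$
The same holds for the pair $f_{-\epsilon},f_{-2\epsilon}$.

For $\kappa=2$, the second pair consists of the central-difference discretizations of two pendulums, one half as long as the other.

## V. Conclusion

For conservative systems, a shared Koopman dictionary has a worst-case error floor that neither its dimension nor personalization can remove. The linear dependence on heterogeneity known for fixed features survives only when regular eigenfunctions approximate the outputs. It becomes a square root for the pendulum and an inverse logarithm under chaos.

Three questions remain open: whether Theorem 3 holds in higher dimensions, what its constant becomes when heterogeneity is confined to a fixed analytic family, and what replaces Theorem 1 for dissipative systems.

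## Appendix

Positive constants $c,C$ never depend on $\epsilon$ or on the dictionary. In Appendices B, C and G they depend only on $n$.

### A. Proof of Lemma 1

The compression of $W$ to $S$ is a square matrix. If $\sigma_{\min}$ is its least singular value, then $\rho(W)^2=1-\sigma_{\min}^2$. The adjoint matrix has the same singular values, so $\rho(W^*)=\rho(W)$.

The commutator $[W,P]=(I-P)WP-PW(I-P)$ consists of two off-diagonal blocks of norm $\rho(W)$, so it has that norm. Subadditivity follows from the product rule for commutators.

For the distance bound, split $u=Pu+(I-P)u$. For the trace bound, note that $WPW^*-P$ has norm $\rho(W)$ and rank at most $2d$. ∎

### B. Proof of Proposition 1

*The fleet.* Partition $\mathbb T^n$ into a grid of cubes of side $a\in[\epsilon/2,\epsilon]$. Form $n$ further grids by shifting it by $a/2$ along each axis.

Fix one of these $n+1$ grids and give each cube coordinates $y\in[0,1)^n$. For $b\in\mathbb Z/n\mathbb Z$, let $h_b$ replace $y_b$ by $y_b+y_{b+1}\bmod1$ in every cube. This bijection preserves volume and moves points by at most $\epsilon$. The test fleet consists of $f$ and the $n(n+1)$ maps $h_b\circ f$.

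Let $V_b=U_{h_b}$, and let $E$ average over the cubes of the chosen grid. Then $V_bE=EV_b=E$. Lemma 1 gives $\|[V_b,P]\|\le2r$.

*Step 1: the range of $I-E$ has no almost invariant finite-dimensional subspace.* We claim that every nonzero finite-rank projection $P'\le I-E$ satisfies
$$\rho':=\max_b\|[V_b,P']\|\ge c_0:=\frac1{12n^2}.\tag{1}$$
The range of $I-E$ has an orthogonal basis of functions $e^{2\pi ik\cdot y}$, $k\ne0$, each supported on one cube. The operator $V_b$ replaces $k_{b+1}$ by $k_{b+1}+k_b$. Let $Q_b$ project onto the basis functions with $|k_b|=\|k\|_\infty$, so that $\sum_bQ_b\ge I-E$.

The frequencies in the range of $V_b^{3j}Q_bV_b^{-3j}$ satisfy $k_b\ne0$ and $|k_{b+1}-3jk_b|\le|k_b|$. These projections are therefore orthogonal for distinct $j$. Let $\tau'$ be the normalized trace associated with $P'$. Summing Lemma 1 over $0\le j<2n$ gives
$$2n\,\tau'(Q_b)\le1+12n^2\rho'.$$
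Summing over $b$ gives $2n\le n+12n^3\rho'$, which is (1). The rank-one case shows that
$$\max_b\|V_bv-v\|\ge c_0\|v\|\qquad\text{whenever }Ev=0.\tag{2}$$

*Step 2: functions in $S$ are nearly constant on cubes.* Put $X=(I-E)PE$ and $A=(I-E)P(I-E)$. Since $(V_b-I)X=(I-E)[V_b,P]E$, inequality (2) gives $\|X\|\le2r/c_0$.

Also $A-A^2=XX^*$, so every eigenvalue of $A$ is within $2\|X\|^2$ of $0$ or $1$. Let $P'$ be the spectral projection of $A$ for eigenvalues above $1/2$. Then $P'\le I-E$ has finite rank, and
$$\|A-P'\|\le2\|X\|^2,\qquad\|[V_b,P']\|\le2r+4\|X\|^2.$$
If $r$ is below a constant depending on $n$, then (1) forces $P'=0$. Hence
$$\|(I-E)P\|=\|A\|^{1/2}\le Cr.\tag{3}$$
For larger $r$, inequality (3) is trivial. It holds for each of the $n+1$ grids.

*Step 3: from cubes to frequencies.* Let $E$ refer to the original grid and $E_j$ to its $j$th shift. For a unit $v\in S$, put $w=Ev$. By (3), both $\|v-w\|$ and $\|(I-E_j)w\|$ are at most $Cr$. Since $w$ is constant on cubes, for $0\le s\le a$ we have
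$$\|w(\cdot+se_j)-w\|\le\|w(\cdot+ae_j)-w\|=2\|(I-E_j)w\|\le Cr.$$
The mean of $|e^{is\xi_j}-1|^2$ over $s\in[0,a]$ is at least $c\min(1,\epsilon^2\xi_j^2)$. Parseval's identity and a sum over $j$ give $\|B_\epsilon w\|\le Cr$. Finally, $\|B_\epsilon v\|\le\|B_\epsilon w\|+\|v-w\|\le Cr$. ∎

### C. Proofs of Proposition 2 and Theorem 1

Write $v=v'+v''$, where $v'$ contains the frequencies $|\xi|\le1/\epsilon$. For every multi-index $\alpha\ne0$,
$$\|v''\|\le\|B_\epsilon v\|,\qquad\epsilon^{|\alpha|}\|\partial^\alpha v'\|\le\|B_\epsilon v\|.\tag{4}$$
The map $h=f'\circ f^{-1}$ preserves volume and moves points by at most $\epsilon$. Expanding the trigonometric polynomial $v'$ in its Taylor series gives
$$\|(U_{f'}-U)v\|=\|v\circ h-v\|\le2\|v''\|+\sum_{\alpha\ne0}\frac{\epsilon^{|\alpha|}\|\partial^\alpha v'\|}{\alpha!}\le(e^n+1)\|B_\epsilon v\|.$$
This proves Proposition 2.

It follows that the least-squares matrix of $f$ has error at most $\rho(S,f)+C\|B_\epsilon P\|$ on $\mathcal F_\epsilon$. By Proposition 1, this is at most $C'$ times the personalized error on the test fleet. The inequality $\mathcal E_{\rm per}\le\mathcal E$ follows from the definitions. This proves Theorem 1. ∎

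In Appendices D–F, upper bounds are proved for the shared floor. In lower bounds, $S$ is any admissible subspace and $r$ is its personalized error on the test fleet. Each bound therefore applies to both floors with the same constant.

### D. Proof of Theorem 2(a) and (b)

*Part (a).* If $\delta>\delta_*$, finitely many $H^1$ eigenfunctions span an admissible invariant subspace. On this fixed subspace $\|B_\epsilon P\|=O(\epsilon)$, and Theorem 1 applies.

Conversely, suppose $r=O(\epsilon)$ along a sequence $\epsilon\to0$. Proposition 1 gives a constant $K$ such that every unit $v\in S$ satisfies
$$\sum_\xi\min(\epsilon^{-2},|\xi|^2)\,|\hat v(\xi)|^2\le K^2.$$
For $R\le1/\epsilon$, the frequencies of $v$ above $R$ thus have norm at most $K/R$. Taking $R=2K$ shows that $\dim S$ is bounded. Letting $R$ grow shows that orthonormal bases converge in $L^2$ along a subsequence.

The limiting subspace lies in $H^1$ by Fatou's lemma. It is admissible, and it is invariant because $r\to0$. It is therefore spanned by eigenfunctions, and $\delta_*\le\delta$.

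Finally, $g=e^{ix_1}$ satisfies $B_\epsilon g=\epsilon g$. For the state task this gives $Cr\ge\langle B_\epsilon Pg,g\rangle\ge\epsilon(1-\delta^2)$.

*Part (b), upper bound.* Approximate each output within $\delta/2$ by a finite sum of functions $a(I)e^{ik\cdot\vartheta}$ in finitely many charts, with each $a$ continuous and compactly supported. Fix a smooth function $\chi$, compactly supported in the open unit cube and sufficiently close to $1$ in $L^2$ of that cube.

For small $b$, let $S$ be spanned by the functions $\chi(I/b-j)e^{ik\cdot\vartheta}$. Here $k$ ranges over the finitely many frequencies used, and $j$ over the lattice cubes that meet the supports. This subspace is admissible.

The spanning functions are orthogonal. The operator $U$ multiplies each by $e^{ik\cdot\omega(I)}$, which is constant up to $O(b)$ on its support. The residuals are again orthogonal, so $\rho(S,f)\le Cb$. Distinct cubes are disjoint and each carries boundedly many functions, so $\|\nabla v\|\le C\|v\|/b$ on $S$. Theorem 1 gives $\mathcal E\le C(b+\epsilon/b)$. Take $b=\sqrt\epsilon$.

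*Part (b), lower bound.* Choose $I_0$ with $D\omega(I_0)\ne0$. The state outputs separate the points of the torus $\{I=I_0\}$, so the frequencies in their Fourier series on that torus span $\mathbb R^p$. Hence some output $g$ has a nonzero coefficient at a frequency $k$ with $\nabla(k\cdot\omega)(I_0)\ne0$.

Choose a unit vector $u=\chi(I)e^{ik\cdot\vartheta}$ with $\langle g,u\rangle\ne0$, where $\chi$ is a smooth bump near $I_0$. One integration by parts in $I$ gives
$$|\langle w,U^tu\rangle|\le C(\|w\|+\|\nabla w\|)/t\qquad(w\in H^1,\ t\ge1).$$
Split $v=PU^tg$ as in (4). Proposition 1 gives $\|v''\|\le Cr$ and $\|\nabla v'\|\le Cr/\epsilon$. Lemma 1 gives $\|U^tg-v\|\le\delta+tr$. Therefore
$$|\langle g,u\rangle|=|\langle U^tg,U^tu\rangle|\le\delta+tr+Cr+\frac Ct\Big(1+\frac r\epsilon\Big).$$
For $\delta<|\langle g,u\rangle|$, the choice $t=\lceil\epsilon^{-1/2}\rceil$ yields $r\ge c\sqrt\epsilon$ for small $\epsilon$. ∎

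### E. Upper Bounds in Theorem 2(c) and Theorem 3

We use the following published results [17]–[19].

**Fact.** Let $f$ be a $C^2$ area-preserving diffeomorphism of $\mathbb T^2$. Up to a null set, $\{\lambda>0\}$ is an at most countable union of ergodic components $X$ of positive area. On each of them $\lambda$ is a constant $\lambda_X$, and there is a measurable partition $\mathcal P$ with these properties:

1. $f^{-1}\mathcal P$ refines $\mathcal P$, the join $\bigvee_{k\ge0}f^{-k}\mathcal P$ is the partition into points, and the meet $\bigwedge_{k\ge0}f^k\mathcal P$ is finite.
2. For almost every $x$, each $y$ in the atom of $x$ satisfies $\limsup_{t\to\infty}t^{-1}\log\operatorname{dist}(f^{-t}x,f^{-t}y)\le-\lambda_X$.

Here $\mathcal P$ is subordinate to the unstable manifolds, and the meet is the Pinsker partition. Let $F_X$ be the finite-dimensional invariant space of functions on $X$ that are measurable for the meet. Property 1 gives
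$$L^2(X)=F_X\oplus\bigoplus_{t\in\mathbb Z}U^t\big(L^2(f^{-1}\mathcal P)\ominus L^2(\mathcal P)\big).\tag{5}$$

We will build approximate eigenfunctions from finite stretches of orbits. Lyapunov exponents control their roughness only on average, while the closure error is a worst case over the whole span. Lemma 3 closes this gap.

*Frequency cutoffs.* Put $\ell=\log(1/\epsilon)$. Fix $a\in(0,1)$ and let $b=(1-a)/4$. Constants may depend on $a$. For $j\ge0$, let $\Pi_j$ project onto the frequencies with $e^j\le1+|\xi|<e^{j+1}$. Since $U$ and $U^*$ are bounded on $H^1$,
$$\|\Pi_jU\Pi_k\|\le Ce^{-|j-k|}.$$
Let $\beta$ equal $0$ below $a$, equal $1$ above $a+b$, and be linear in between. Define
$$m=\sum_j\beta(j/\ell)\Pi_j,\qquad m'=\sum_j\beta(j/\ell-2b)\Pi_j.$$
These operators commute, and $0\le m'\le m\le I$. The Schur test and the supports of the multipliers give
$$\|[m,U]\|+\|[m',U]\|\le C/\ell,\qquad\|[m',U](I-m)\|+\|B_\epsilon(I-m')\|\le C\epsilon^b.\tag{6}$$

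**Lemma 2.** Let $s>0$, and let $u\in L^2$ vanish outside $Z=\{s\lambda<a\}$. Then $\max_{|t|\le s\ell}\|mU^tu\|\to0$.

*Proof.* We treat $t\ge0$. Negative times follow by using $f^{-1}$.

Put $\varphi_k=\log(1+\|Df^k\|)$. By Kingman's theorem, $\varphi_k/k$ converges in $L^1$ to the top Lyapunov exponent. Its Birkhoff average $\bar\varphi_k$ under $f^k$ is a conditional expectation, and this expectation fixes the exponent. So $\bar\varphi_k$ has the same $L^1$ limit. For almost every $x\in Z$ there is thus a $k$ with $s\bar\varphi_k(x)<a$, and then
$$\epsilon^a\exp\Big(\sum_{0\le j\le s\ell/k}\varphi_k(f^{jk}x)\Big)\to0.$$
When $\operatorname{dist}(z,z')$ is below a threshold depending only on $f$ and $k$, we have $\operatorname{dist}(f^kz,f^kz')\le e^{\varphi_k(z)}\operatorname{dist}(z,z')$. Since $\varphi_k\ge0$, induction over blocks of $k$ steps shows that $\operatorname{dist}(f^tx,f^t(x+y))\to0$, uniformly over $0\le t\le s\ell$ and $\|y\|_\infty\le\epsilon^a$.

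By density, we may take $u=1_Z\psi$ with $\psi$ continuous. Then $U^tu=1_Z\cdot(\psi\circ f^t)$. Dominated convergence and the $L^2$ continuity of translates of $1_Z$ give $\|(U^tu)(\cdot+y)-U^tu\|\to0$, with the same uniformity.

Finally, $m$ vanishes where $1+|\xi|<\epsilon^{-a}$. Parseval's identity therefore gives $\|mv\|^2\le C\,\mathbb E_y\|v(\cdot+y)-v\|^2$ for $y$ uniform in $[-\epsilon^a,\epsilon^a]^n$. ∎

**Lemma 3.** Let $V:\mathbb C^d\to L^2$ be an isometry with columns $v_j$, let $D=\operatorname{diag}(e^{i\omega_j})$, and let $N,K\ge1$ and $0<\zeta\le1$. Suppose that

- $\|UV-VD\|\le\pi/(2N)$,
- every arc of length $1/N$ contains at most $K$ of the $\omega_j$, and
- $\|mv_j\|\le\zeta$ for all $j$.

Then $\nu:=\|mV\|$ satisfies $\nu^2\le C\zeta(K+N/\ell)$, and $V'=(I-m')V$ satisfies $\|V'-V\|\le\nu$. If $\nu<1$, the range of $V'$ has shared error at most
$$\frac1{1-\nu}\Big(\frac\pi{2N}+\frac{C\nu}\ell+C\epsilon^b\Big).\tag{7}$$

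*Proof.* The matrix $H=V^*m^2V$ has entries of modulus at most $\zeta^2$. By (6), $\|D^*HD-H\|\le\pi/N+C/\ell$. Put $q=\lceil\zeta N\rceil$ and
$$\bar H=\sum_{|t|<q}\frac{q-|t|}{q^2}D^{-t}HD^t.$$
Then $\|\bar H-H\|\le C\zeta(1+N/\ell)$. The formula for the Fejér kernel gives
$$|\bar H_{jk}|\le\zeta^2\min\{1,\ \pi^2q^{-2}\operatorname{dist}(\omega_j,\omega_k)^{-2}\}.$$
Each absolute row sum is thus at most $CK\zeta^2(1+N/q)\le CK\zeta$. Since $\bar H$ is Hermitian, this bounds its norm, and the bound on $\nu^2=\|H\|$ follows.

Next, $\|V'-V\|=\|m'V\|\le\nu$, and
$$UV'-V'D=(I-m')(UV-VD)+[m',U]\,mV+[m',U](I-m)V.$$
Use the operator $V'D(V')^{-1}$ on the range of $V'$ as the shared model. Now (6) and Proposition 2 give (7). ∎

*Two constructions.* Given a unit vector $u$ and an integer $N$, each construction produces orthogonal vectors $u_j$ in the cyclic subspace $\overline{\operatorname{span}}\{U^tu:t\in\mathbb Z\}$. Their frequencies $\omega_j$ are at least $\pi/N$ apart, and the normalized nonzero vectors satisfy $\|UV-VD\|\le\pi/(2N)$. Write $\mu(L)=\max_{|t|\le L}\|mU^tu\|$.

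**Spectral windows.** Fix $\gamma>0$ and a smooth $\chi:[0,1]\to[0,1]$, supported in the interior, with $\int(1-\chi)^2\le\gamma^2$. Cut the circle into $2N$ equal arcs with centers $\omega_j$. Place a rescaled copy $\chi_j$ of $\chi$ on each arc, and put $u_j=\chi_j(U)u$.

The residual bound holds because the spectral supports are disjoint. Averaging over rotations of the arcs shows that some rotation has $\|u-\sum_ju_j\|\le\gamma$.

The Fourier coefficients satisfy $|\hat\chi_0(t)|\le C_\gamma N^{-1}(1+|t|/N)^{-2}$. Parseval's identity in $j$ then gives, for every $L\ge N$,
$$\sum_j\|mu_j\|^2=2N\sum_{p=0}^{2N-1}\Big\|\sum_{t\equiv p\ (\mathrm{mod}\ 2N)}\hat\chi_0(t)\,mU^tu\Big\|^2\le C_\gamma\Big(\mu(L)+\frac NL\Big)^2.\tag{8}$$

**Gradual exchange.** Suppose the vectors $U^tu$ are orthonormal. For $0\le t\le N$, put
$$z_t=\cos\Big(\frac{\pi t}{2N}\Big)U^tu+\sin\Big(\frac{\pi t}{2N}\Big)U^{t-N}u.$$
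Then $z_N=z_0=u$, and $z_0,\dots,z_{N-1}$ are orthonormal. The residuals $Uz_t-z_{t+1}$, $0\le t<N$, are mutually orthogonal and have norm at most $\pi/(2N)$.

For $0\le j<N$, set $\omega_j=2\pi j/N$ and $u_j=N^{-1}\sum_{t=0}^{N-1}e^{-i\omega_jt}z_t$. These vectors diagonalize the cyclic shift of the $z_t$, so the residual bound holds. Moreover,
$$\sum_ju_j=u,\qquad\sum_j\|mu_j\|^2=\frac1N\sum_{t=0}^{N-1}\|mz_t\|^2\le2\mu(N)^2.\tag{9}$$

*Assembling the dictionary.* Decompose $L^2$ into orthogonal cyclic subspaces with unit generators. Choose $K$ generators such that each output is within $\delta/2$ of a fixed finite combination of their iterates. Apply one construction to each generator, and let $\Theta^2$ be the sum of all the $\|mu_j\|^2$.

Choose $\zeta\in(0,1]$ with $\zeta^2\ge\Theta$. Discard the zero vectors and those with $\|mu_j\|>\zeta\|u_j\|$. The discarded vectors have total squared norm at most $\Theta^2/\zeta^2\le\zeta^2$.

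Residuals from different cyclic subspaces are orthogonal, so Lemma 3 applies to the remaining vectors after normalization. It gives a subspace $S$ with error (7) that lies within $\gamma+\zeta+\nu$ of each generator. By Lemma 1, $S$ is admissible once $\gamma+\zeta+\nu$ and (7) are small enough. We fix $\gamma$ small and choose the remaining parameters as follows.

*The general bound.* Use windows for all generators. Fix $s>0$ with $s\Lambda<a$, and take $L=s\ell$ and $N=\lfloor s'\ell\rfloor$, where $0<s'\le\min(s,1)$. Lemma 2 and (8) give $\limsup\Theta\le Cs'/s$. A small fixed $s'$ therefore makes $\zeta$ and $\nu$ as small as required, and (7) is $O(1/\ell)$.

*The cases $\Lambda=0$ and $n=2$.* Fix any $s>0$ with $s\Lambda<a$, and put $N=\lfloor s\ell\rfloor$. We can choose each generator to be of one of three types: supported in $\{\lambda=0\}$, an eigenfunction, or a vector with orthonormal iterates. This is immediate when $\Lambda=0$ and follows from (5) when $n=2$.

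Use windows for the first two types. For them $\mu(s''\ell)\to0$ for every fixed $s''$, by Lemma 2 or because $\|mu\|\to0$. Letting $s''$ grow shows that the left side of (8) tends to zero. Use gradual exchange for the third type, for which (9) tends to zero by Lemma 2.

Thus $\Theta\to0$, and we can arrange $\zeta,\nu\to0$. By (7), $\limsup\ell\,\mathcal E(\epsilon)\le\pi/(2s)$. Since $a<1$ was arbitrary, $s$ can be any positive number with $s\Lambda<1$. Hence
$$\limsup\ell\,\mathcal E(\epsilon)\le\frac\pi2\Lambda.\qquad∎$$

### F. Lower Bounds in Theorem 2(c) and Theorem 3

*Theorem 2(c).* Choose a fixed partition $\alpha$ into cubes whose entropy rate $h_0$ is positive.

There is a $\delta_0>0$ with the following property. If every $e^{ix_k}$ is within $\delta_0$ of a function measurable for a finite partition $\mathcal Q$, then $H(\alpha\mid\mathcal Q)\le h_0/2$. Indeed, Chebyshev's inequality shows that the arguments of these functions locate $x$ within $O(\sqrt{\delta_0})$, except with probability $O(\delta_0)$. They then identify its cube with error probability $O(\sqrt{\delta_0})$, and Fano's inequality applies.

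Let $\mathcal C$ be the original grid of Appendix B, and let $L=\lceil4n\ell/h_0\rceil$. For small $\epsilon$, we have $\log|\mathcal C|<Lh_0/2$. By Lemma 1 and (3), each state output satisfies
$$\|(I-E)U^tg\|\le\delta+(t+C)r.$$
Suppose $\delta+(L+C)r\le\delta_0$. The property above then applies to $\mathcal Q=f^t\mathcal C$ for $0\le t<L$, and
$$Lh_0\le H\Big(\bigvee_{t<L}f^{-t}\alpha\Big)\le\log|\mathcal C|+\sum_{t<L}H(f^{-t}\alpha\mid\mathcal C)<Lh_0.$$
This is a contradiction. Hence $r\ge c/\ell$ whenever $\delta\le\delta_0/2$.

*Theorem 3.* Assume $\Lambda>0$ and fix $0<\lambda_0<\Lambda$. Choose a component $X$ with $\lambda_X>\lambda_0$, and put $t=\lceil\ell/\lambda_0\rceil$. Let $R$ be convolution with a fixed smooth, even, compactly supported probability density, rescaled to width $\epsilon$. We claim that
$$\|RU^tu\|\to0\qquad\text{for all }u\in L^2(X)\ominus F_X.\tag{10}$$

By reverse martingale convergence, it suffices to treat bounded $u$ with $\mathbb E[u\mid f^k\mathcal P]=0$ for some $k\ge0$. The function $\psi=R^2U^tu$ is then bounded by $C$ and has Lipschitz constant at most $C/\epsilon$.

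Draw $x$ uniformly from $X$, and draw $y$ from the conditional measure on the atom of $x$ in $f^k\mathcal P$. Given the atom, $x$ and $y$ are independent, so $\mathbb E[u(x)\overline{\psi(f^{-t}y)}]=0$. Subtracting this term gives
$$\|RU^tu\|^2=\langle u,\psi\circ f^{-t}\rangle\le C\,\mathbb E\min\{1,\ \epsilon^{-1}\operatorname{dist}(f^{-t}x,f^{-t}y)\}.$$
Since $\epsilon^{-1}\le e^{\lambda_0t}$, property 2 of the Fact and dominated convergence prove (10).

Now take a task containing a unit vector $u\in L^2(X)\ominus F_X$. The multiplier of $I-R$ is bounded by a constant times that of $B_\epsilon$. Proposition 1 therefore gives
$$\|PU^tu\|\le\|RU^tu\|+Cr.$$
We need only consider sequences on which $r\ell$ is bounded. Along them, the angle between $U^tu$ and $S$ tends to $\pi/2$.

The angle between $u$ and $S$ is at most $\arcsin\delta$. By the triangle inequality for angles, each application of $U$ increases it by at most $\arcsin r$. Thus
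$$t\arcsin r\ge\arccos\delta-o(1),$$
and $\liminf r\ell\ge\lambda_0\arccos\delta$. Let $\lambda_0\uparrow\Lambda$ and $\delta\downarrow0$.

If $f$ is mixing, then $X=\mathbb T^2$ and $F_X$ consists of the constants. We may then take $u=e^{ix_1}$ for every $\lambda_0$. ∎

### G. Proof of Corollary 1

(i) By Proposition 2, the objective in Step 2 is comparable, for every $S$, to $\rho(S,f)+\|B_\eta P\|$. Theorem 1 bounds the selected value by $C\mathcal E(\eta)$. By Proposition 2 again, the error on each client is at most $\rho(S,\hat f)+C\|B_\eta P\|$.

(ii) Run the algorithm with every client equal to $f$. By Theorem 1, its output has error at least $\mathcal E(\eta)/C$ on some member of the test fleet for radius $\eta$. For one fixed member $f'$, this happens with probability at least $1/M_0$.

By the chain rule and data processing, the Kullback–Leibler divergence between the data laws under $f$ and $f'$ is at most $N_{\rm tot}\eta^2/(2\sigma^2)=1/(2M_0^2)$. Pinsker's inequality bounds their total variation distance by $1/(2M_0)$. The same event therefore has probability at least $1/(2M_0)$ under $f'$. ∎

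### H. Proof of Theorem 4

The upper bounds follow from Theorem 2. For $\kappa=2$, the map $f_0$ is integrable with $\vartheta=x_1$ and $I=x_1-x_2$.

Put $h_s(x)=(x_1,x_2-s\sin x_1)$, so that $f_\gamma=f_0\circ h_\gamma$. Both $f_0$ and $f_\epsilon$ are words of length at most five in $f_{-\epsilon}$, $f_{-2\epsilon}$ and their inverses. By Lemma 1, it suffices to bound $r=\max\{\rho(S,f_0),\rho(S,f_\epsilon)\}$ from below.

Write $U=U_{f_0}$ and $V_s=U_{h_s}$. Then $\rho(V_{q\epsilon})\le2qr$ for integers $q\ge0$. Let $A$ denote multiplication by $\cos x_1$. We bound $\tau(A^2)$ from above and from below.

*Step 1: dimension.* The vectors $U^te^{ix_1}$ are orthonormal, and those with $0\le t\le1/(4r)$ lie within $1/2$ of $S$. Summing their squared projections shows that $r>0$ and $d\ge3/(16r)$. In particular, $1/d\le6r$.

*Step 2: the nominal map confines $S$ to thin wedges.* A wedge of width $\eta$ is a set of frequencies
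$$\{\xi:\ |\xi_2|\ge1/\eta,\ \ |\xi_1+b\xi_2|\le\eta|\xi_2|\},\qquad b\in\mathbb R.$$
The operator $U$ maps the frequency $(\xi_1,\xi_2)$ to $(\kappa\xi_1+\xi_2,-\xi_1)$.

For $\kappa=2$, take $L=\lceil\epsilon^{-1/2}\rceil$, $\eta=1/L$, and the wedge with $b=1$. The integer $k=\xi_1+\xi_2$ is preserved, and $\xi_2$ decreases by $k$ at each step. An orbit with $k\ne0$ has at most $3L$ points outside the wedge. The frequencies with $k=0$ are fixed, and at most $2L$ of them lie outside.

For $\kappa=3$, take $\eta=\epsilon$ and the two wedges with $b_\pm=(3\pm\sqrt5)/2$. Each step multiplies $a_\pm=\xi_1+b_\pm\xi_2$ by $b_\mp$. For $\xi\ne0$, the product $a_+a_-$ is a nonzero integer, and $\xi_2=(a_+-a_-)/\sqrt5$. Hence $\xi$ lies in one of the wedges whenever $\min|a_\pm|\le(\eta^2/9)\max|a_\pm|$. So each nonzero orbit has at most $L=\lceil C\log(1/\epsilon)\rceil$ points outside the wedges.

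In both cases $\eta\le L\epsilon$. Let $Q$ project onto the union of the wedges, and let $J\ge1$ be an integer. Average the projection onto the nonfixed frequencies outside the wedges over $JL$ consecutive conjugations by $U$. The average has norm at most $3/J$. Lemma 1 and Step 1 give
$$\tau(I-Q)\le3/J+2JLr+12Lr.\tag{11}$$

*Step 3: the second client moves $S$ out of each wedge.* Fix one wedge. For $p=1,2,3$, let $Q_p$ be the projection obtained by replacing $\eta|\xi_2|$ with $p\eta|\xi_2|$ in its definition. Since $A$ shifts $\xi_1$ by $\pm1$, it maps the range of $Q_p$ into that of $Q_{p+1}$.

For fixed $\xi_2$, the operator $V_s$ multiplies by $e^{-is\xi_2\sin x_1}$. With $D=-i\partial_{x_1}+b\xi_2$, we have
$$[D,V_s]=-s\xi_2AV_s,\qquad\|DQ_p\|\le p\eta|\xi_2|.$$
It follows that $\|Q_3AV_sQ_2\|\le5\eta/|s|$. Since $Q_2A=Q_2AQ_3$, also $\|Q_2A^2V_sQ_2\|\le5\eta/|s|$.

Take $s=JL\epsilon$ and $T_j=Q_2AV_{js}$ for $0\le j<J$. Since $A$ commutes with $V_s$, we get $\|T_jT_k^*\|\le5/J$ for $j\ne k$. The block matrix $(T_jT_k^*)$ thus has norm at most $6$, and so does $\sum_jT_j^*T_j$. Lemma 1 now gives
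$$\tau(AQ_2A)\le6/J+4J^2Lr.$$

Let $Q'$ project onto the union of the widened wedges with $p=2$. Then $(I-Q')AQ=0$, so $A^2\le AQ'A+(I-Q)$. There are at most two wedges. Combining the last display with (11) gives
$$\tau(A^2)\le15/J+22J^2Lr.\tag{12}$$

*Step 4: $S$ cannot concentrate where $\cos x_1$ vanishes.* For $\kappa=2$, the first coordinates of the identity, $f_0^L$ and $f_0^L\circ h_{L\epsilon}$ are
$$x_1,\qquad y=x_1+L(x_1-x_2),\qquad y+L^2\epsilon\sin x_1.$$
For small $\epsilon$ we have $L^2\epsilon\in[1,2]$, so their cosines cannot all vanish.

For $\kappa=3$, use the identity, $f_0$ and $f_0^2$. Their first coordinates satisfy $y_0+y_2=3y_1$, so they cannot all lie in $\pi/2+\pi\mathbb Z$.

In either case, compactness bounds the sum of the three squared cosines below by an absolute constant $c>0$. Lemma 1 gives
$$3\tau(A^2)\ge c-CLr.$$
Together with (12), for a sufficiently large absolute constant $J$, this yields $r\ge c'/L$. ∎
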